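\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Minimax-Optimal Generalization and Global Convergence of Deep Neural Networks Trained by (Direct) Feedback Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback alignment trains a neural network by sending errors backward through fixed random matrices. Its updates are not gradients of any loss. Song, Xu and Lafferty proved that it fits the training data with one hidden layer, and left open both deep networks and the emergence of alignment with nonlinear activations. We solve both problems for smooth bounded activations and independent Gaussian initialization, and we prove generalization bounds. At every depth, feedback alignment and its direct variant, with weight decay on the output layer, attain the minimax-optimal excess risk rate under source and effective dimension conditions at polynomial width. They also reach zero training error on arbitrary labels, even after an initial phase of weight decay that takes the features out of the lazy regime. Finally, we compute to leading order the angle between the output weights and the feedback weights. With weight decay it can be kept below $90^\circ$ uniformly in the width, and without weight decay it tends to $90^\circ$.
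\end{abstract}

\section{Introduction}
Backpropagation multiplies error signals by the transposes of the forward weights. No mechanism for copying weights in this way is known in the brain, and the operation is costly in some hardware. Lillicrap et al.~\cite{lillicrap} found that networks still learn when the transposes are replaced by fixed random matrices, and that the forward weights turn toward these matrices during training. The method is called feedback alignment (FA). Direct feedback alignment (DFA) sends the output error straight to each layer \cite{nokland}, and it has been applied to large modern architectures \cite{launay}.

These methods have no descent property. In function space they are driven by a kernel that is neither symmetric nor positive semidefinite. Song, Xu and Lafferty \cite{song} controlled this kernel on the training set for networks with one hidden layer. Optimal bounds on the test error, however, usually rely on the reproducing kernel Hilbert space (RKHS) of the finite network, and here there is no such space. This leads to our first question:
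\begin{center}
\textit{Can a deep network trained with random feedback generalize at the minimax-optimal rate?}
\end{center}

The same authors showed that wide networks do not align without regularization. For linear networks, they proved that alignment is restored by penalizing the output weights for an initial period. They named the nonlinear case and the extension to several hidden layers as remaining problems. Alignment requires the features to move by an amount that does not vanish with the width, so the network cannot be replaced by its linearization. Our second question is theirs:
\begin{center}
\textit{Does a deep nonlinear network trained with random feedback converge, and does it align?}
\end{center}
We give positive answers to both questions, for FA and for DFA.
\begin{itemize}
\item \textbf{Minimax-optimal generalization.} With weight decay on the output layer, the network is close to kernel ridge regression for a deterministic kernel. Its excess risk is $O(n^{-2\beta/(2\beta+\gamma)})$ at width $\widetilde O(d\,n^{(2\beta+4)/(2\beta+\gamma)})$. Here $n$ is the sample size, $d$ is the input dimension, and $\beta,\gamma$ are the source and capacity exponents.

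\item \textbf{Global convergence and alignment at every depth.} Let $m$ be the width, and apply weight decay for time $\tau\sqrt m$. For every fixed $\tau\ge0$, the training error then tends to zero geometrically. For small $\tau>0$, the cosine between the output weights and the feedback weights is an explicit multiple of $\tau$, up to terms of higher order.

\item \textbf{Key technical advances.} We prove a stability bound for kernel perturbations that may be nonsymmetric, time-varying and dependent on the data. We also prove that random feedback keeps the features of every layer linearly independent, with a width-independent margin, far from initialization.
\end{itemize}

\section{Related Work}
\paragraph{Theory of Feedback Alignment.}
Convergence for linear models is studied in \cite{lillicrap,girotti,garg}. For nonlinear networks, \cite{refinetti} describes an alignment phase followed by a fitting phase. The work \cite{robertson} derives a conservation law for ReLU-type activations, which gives alignment under conditions on the initialization. Using methods from statistical physics, \cite{bordelon} predicts that only the output layer contributes to learning in the lazy infinite-width limit. Theorem~\ref{thm:approx} is a finite-width form of this prediction. The work closest to ours is \cite{song}, which we discuss in Section~\ref{sec:comp}.

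\paragraph{Kernel Approach to Generalization.}
Optimal rates for kernel regression are established in \cite{cdv,fischer}, and the kernel that we use is the conjugate kernel of \cite{daniely}. For backpropagation, Zhou et al.~\cite{zhou} transfer kernel rates to smooth deep networks. They combine uniform concentration of the tangent kernel with a bound on the distance between two kernel gradient descent runs in terms of the uniform distance between their kernels. We use this comparison technique. Their bound concerns two fixed positive semidefinite kernels, and Lemma~\ref{lem:stab} supplies the version needed here.

\paragraph{Gaussian Conditioning Approach.}
Beyond the lazy regime we use Gaussian conditioning \cite{bolthausen,bayati}, together with the fact that all low-dimensional projections of a large Gaussian sample are nearly Gaussian \cite{bickel}. For backpropagation, \cite{chen} proves that features remain linearly independent at infinite width after a fixed number of steps. Our application needs a number of steps that grows with the width, and an eigenvalue bound that does not depend on this number.

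\section{Problem Settings}
Let $\X$ be the unit sphere of $\R^d$, and let $(x_i,y_i)_{i=1}^n$ be a sample in $\X\times[-1,1]$. In the statistical results it is drawn independently from a distribution $\rho$. In the optimization results it is fixed. We write $f_\rho(x)=\E[y\mid x]$ and let $\|\cdot\|_\rho$ be the $L^2$ norm of the input marginal. The excess risk of $f$ for the squared loss is $\|f-f_\rho\|_\rho^2$.

On $\R^n$ we use $\ip vw_n=\frac1n\sum_iv_iw_i$ and its norm $\|\cdot\|_n$. These apply to functions through their values on the sample. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

\subsection{Analyzed Model}
The network has $L\ge1$ hidden layers of width $m$. Starting from $h^0(x)=x$, it computes
\[
z^\ell(x)=W^\ell h^{\ell-1}(x),\qquad h^\ell(x)=\frac{\sigma(z^\ell(x))}{\sqrt m},\qquad f(x)=\ip a{h^L(x)}.
\]
\begin{assumption}[Activation function]\label{ass:act}
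The function $\sigma\in C^2(\R)$ is not constant, $|\sigma|\le1$, and $\sigma'$ and $\sigma''$ are bounded.
\end{assumption}
This assumption covers tanh and the sigmoid, and it is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma$ and $L$.

\subsection{Learning Algorithms}
Layer $\ell$ has a fixed feedback matrix $B^\ell$. It receives a vector $\zeta^\ell(x)$ and forms
\[
v^\ell(x)=B^\ell\zeta^\ell(x),\qquad s^\ell(x)=\frac{\sigma'(z^\ell(x))\odot v^\ell(x)}{\sqrt m}.
\]
In the last hidden layer, $\zeta^L=1$ and $B^L=b\in\R^{m\times1}$.

\begin{definition}[FA and DFA]
For $\ell<L$, FA uses $\zeta^\ell=s^{\ell+1}$ and $B^\ell\in\R^{m\times m}$, while DFA uses $\zeta^\ell=1$ and $B^\ell\in\R^{m\times1}$. A subscript $k$ indicates the $k$-th iterate, and $e_k=(f_k(x_i)-y_i)_{i\le n}$ is the residual. Both methods update
\begin{equation}\label{eq:alg}
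W^\ell_{k+1}=W^\ell_k-\frac\eta n\sum_{i=1}^ne_{k,i}\,s^\ell_k(x_i)h^{\ell-1}_k(x_i)^\top,\qquad
a_{k+1}=(1-\eta\lambda_k)a_k-\frac\eta n\sum_{i=1}^ne_{k,i}\,h^L_k(x_i),
\end{equation}
with step size $\eta\in(0,\frac12]$ and deterministic weight decay $\lambda_k\in[0,1]$.
\end{definition}
All entries of $a_0$, $W_0^\ell$ and $B^\ell$ are independent $\N(0,1)$ variables, independent of the sample. All layers are trained simultaneously with the same step size. For $L=1$ this is the algorithm of \cite{song}, up to the normalization of the loss.

\subsection{Kernel Regression and Regularity Conditions}
Put $K^0(x,x')=\ip x{x'}$. Let $(U_\ell,U'_\ell)$ be centered Gaussian, with covariance equal to the Gram matrix of $K^{\ell-1}$ at $(x,x')$. Define
\[
K^\ell(x,x')=\E\,\sigma(U_\ell)\sigma(U_\ell'),\qquad \dot K(x,x')=\E\,\sigma'(U_L)\sigma'(U'_L),\qquad K=K^L,\qquad Q=\dot K\,K^{L-1}.
\]
The kernel $K$ will govern prediction, and $Q$ will govern alignment. Let $\bK=\frac1n(K(x_i,x_{i'}))_{i,i'}$, and define $\bQ$ in the same way. With $y=(y_i)_{i\le n}$, kernel ridge regression returns
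\[
g_\lambda=\frac1n\sum_{i=1}^n\alpha_{\lambda,i}K(\cdot,x_i),\qquad \alpha_\lambda=(\bK+\lambda I)^{-1}y.
\]
Let $\HK$ be the RKHS of $K$, with norm $\|\cdot\|_K$, and let $\mathbf L$ be the integral operator of $K$ for the input marginal.

\begin{assumption}[Effective dimension]\label{ass:dim}
There are $\gamma\in[0,1]$ and $c_\gamma>0$ with $\operatorname{tr}(\mathbf L(\mathbf L+\lambda I)^{-1})\le c_\gamma\lambda^{-\gamma}$ for every $\lambda>0$.
\end{assumption}
\begin{assumption}[Source condition]\label{ass:src}
There are $\beta\in(0,1]$ and $M>0$ with $f_\rho=\mathbf L^\beta g$ and $\|g\|_\rho\le M$.
\end{assumption}
The optimization results use the following condition in place of these two.
\begin{assumption}[Nonparallel inputs]\label{ass:data}
We have $x_i\ne\pm x_{i'}$ whenever $i\neq i'$.
\end{assumption}
Under Assumption~\ref{ass:data}, both $\bK$ and $\bQ$ are positive definite (Lemma~\ref{lem:pd}). We then write $\mu=\lmin(\bK)$ and $\alpha_0=\bK^{-1}y$.

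\section{Overview of Our Results}
We first state the results informally. Precise versions appear in Section~\ref{sec:main}.

\subsection{Random Feedback Attains Minimax-Optimal Rates}
\begin{theorem}[Informal: generalization]
Suppose Assumptions~\ref{ass:dim} and~\ref{ass:src} hold with $2\beta+\gamma>1$, and use weight decay $n^{-1/(2\beta+\gamma)}$. If $m\gtrsim d\,n^{(2\beta+4)/(2\beta+\gamma)}$ up to logarithmic factors, then FA and DFA reach excess risk $O(n^{-2\beta/(2\beta+\gamma)})$ with high probability.
\end{theorem}
The rate is minimax-optimal in the usual sense: no estimator has a better worst-case rate under these two conditions alone \cite{cdv,fischer}.

\subsection{Global Convergence and Alignment}
\begin{theorem}[Informal: convergence and alignment]
Suppose Assumption~\ref{ass:data} holds and $y\ne0$. Apply weight decay $\lambda$ until time $\eta k=\tau\sqrt m$, and then remove it. For large $m$, the following hold with high probability.
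\begin{enumerate}
\item For every fixed $\tau\ge0$, the training error tends to zero at a width-independent geometric rate.
\item If $\tau=0$, then $\cos\angle(a_k,b)=O(m^{-1/2})$ at all times.
\item If $\tau$ and $\lambda$ are small positive constants, then $\cos\angle(a_k,b)\asymp\tau$ at all times after the decay phase.
\end{enumerate}
\end{theorem}

\paragraph{Why convergence for every $\tau$ is nontrivial.}
For large $\tau$, nothing keeps the trained kernel close to $K$. The features could in principle become linearly dependent, and there is no descent inequality to rule this out. Our proof uses the absence of transposes. Each random matrix is applied from one side only, so it continues to act like an independent Gaussian matrix on the vectors produced by training.

\subsection{Comparison with Prior Work}\label{sec:comp}
\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
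\hline
\textbf{Work}&\textbf{Hidden layers}&\textbf{Zero training error}&\textbf{Alignment}&\textbf{Excess risk}\\\hline
\cite{song}&One&Near initialization&Linear activation&---\\\hline
Ours&Any number&Every fixed $\tau\geq0$&Nonlinear, explicit angle&$O(n^{-2\beta/(2\beta+\gamma)})$\\\hline
\end{tabular}
\caption{Guarantees for random feedback from independent Gaussian initialization.}
\end{table}
In our notation, the convergence theorem of \cite{song} requires width of order $\mu^{-4}$. Theorem~\ref{thm:plain} has the same power of $\mu$ at every depth. With regularization, \cite{song} limits the total penalty so that the network stays near initialization, whereas Theorem~\ref{thm:rich} allows any $\tau$. For generalization, our width has the same power of $n$ as the width obtained for backpropagation in \cite{zhou}, whose regularity conditions refer to a different kernel. We know of no earlier minimax guarantee for FA or DFA.

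\section{Main Results}\label{sec:main}
Every statement below holds for both FA and DFA. For $\delta\in(0,1)$ and $r\in(0,1]$, set
\[
u=\log(e/\delta),\qquad \eps_m=\sqrt{(d\log m+u)/m},\qquad \omega(r)=\eps_m+r\sqrt{\log(e/r)}.
\]
The function $\omega$ is increasing.

\subsection{A Kernel Approximation for Random Feedback}
\begin{theorem}\label{thm:approx}
Let $\lambda_k=\lambda$, where $9\log(n/\delta)/n\le\lambda\le1$. Put $r_k=(\eta k+\sqrt u/\lambda)/\sqrt m$. With probability at least $1-3\delta$, every $k$ with $r_k\le1$ and $\omega(r_k)\le\lambda/C$ satisfies
\[
\|f_k-g_\lambda\|_\rho\le C\sqrt u\Big(e^{-\eta\lambda k/2}+\frac{\omega(r_k)}\lambda\Big).
\]
\end{theorem}
\paragraph{Proof sketch.}
Each step of \eqref{eq:alg} is exactly a kernel step with some nonsymmetric kernel $\Theta_k$. The hidden layers contribute inner products between true and random backward signals, and independence makes these small at initialization. A truncation argument gives $\|\Theta_k-K\|_\infty\le C\omega(r_k)$. The stability bound then compares $f_k$ with $g_\lambda$. The details are in Appendix~\ref{app:gen}.

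\subsection{Minimax-Optimal Generalization Bounds}
\begin{theorem}\label{thm:minimax}
Suppose Assumptions~\ref{ass:dim} and~\ref{ass:src} hold with $2\beta+\gamma>1$. Let $\lambda_k=\lambda=n^{-1/(2\beta+\gamma)}$, and let $n\ge3$ be large enough that $\lambda\ge9\log(n/\delta)/n$. Assume
\[
m\ge C\,d\,u\,n^{\frac{2\beta+4}{2\beta+\gamma}}\log^3m .
\]
Then the set of $k$ with $2\lambda^{-1}\log n\le\eta k\le c\lambda^{1+\beta}\sqrt{m/\log n}$ is nonempty. With probability at least $1-4\delta$, all these $k$ satisfy
\[
\|f_k-f_\rho\|_\rho^2\le C'\,n^{-\frac{2\beta}{2\beta+\gamma}}\log^2(e/\delta),
\]
where $C'$ depends only on $\sigma,L,M,c_\gamma$.
\end{theorem}

\subsection{Global Convergence and Alignment}
We begin with training without regularization.
\begin{theorem}\label{thm:plain}
Suppose Assumption~\ref{ass:data} holds, $\lambda_k=0$, and $m\ge Cu(\mu^{-4}+d\mu^{-2})\log m$. With probability at least $1-2\delta$, for all $k\ge0$,
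\[
\|e_k\|_n\le(1-\eta\mu/2)^k\|e_0\|_n,\qquad |\cos\angle(a_k,b)|\le\frac{C\sqrt u}{\mu\sqrt m}.
\]
\end{theorem}
Next we consider a schedule of the kind used in \cite{song}. For $\lambda\in(0,1]$ and $\tau>0$, let
\begin{equation}\label{eq:schedule}
k_1=\lfloor\tau\sqrt m/\eta\rfloor,\qquad \lambda_k=\lambda\ \text{ for }k<k_1,\qquad \lambda_k=0\ \text{ for }k\ge k_1.
\end{equation}
In the next two theorems, the sample and $\eta,\lambda,\tau$ are fixed while $m\to\infty$.

\begin{theorem}[Convergence beyond the lazy regime]\label{thm:rich}
Suppose Assumption~\ref{ass:data} holds, and use \eqref{eq:schedule}. For every $\tau>0$ there is $\mu'>0$, independent of $m$, such that with probability tending to one,
\[
\|e_k\|_n\le\frac3\lambda\,(1-\eta\mu'/2)^{k-k_1}\qquad\text{for all }k\ge k_1.
\]
\end{theorem}
\paragraph{Proof sketch.}
The decay phase applies each random matrix to $O(\sqrt m)$ vectors. The feedback inputs $\zeta^\ell_k(x_i)$ stay close to a subspace of bounded dimension. A positive fraction of the neurons have feedback weights nearly orthogonal to this subspace, so their incoming weights barely change. These neurons act as random features of the \emph{trained} layer below them, which preserves linear independence from layer to layer. After the decay phase, $\|a_k\|=O(1)$ and the output layer dominates the dynamics.

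\begin{theorem}[Alignment]\label{thm:align}
Suppose Assumption~\ref{ass:data} holds, $y\ne0$, and \eqref{eq:schedule} is used. For $k\ge k_1$, put
\[
\alpha^{(k)}=\alpha_0+(I-\eta\bK)^{k-k_1}(\alpha_\lambda-\alpha_0),\qquad
A_k=\frac{\lambda\ip{\alpha^{(k)}}{\bQ\alpha_\lambda}_n}{\ip{\alpha^{(k)}}{\bK\alpha^{(k)}}_n^{1/2}}.
\]
There are $\tau_0,C'>0$, independent of $m$ and $\tau$, such that for each $\tau\in(0,\tau_0]$, with probability tending to one,
\[
\sup_{k\ge k_1}\big|\cos\angle(a_k,b)-\tau A_k\big|\le C'\tau^2\sqrt{\log(e/\tau)},\qquad
\max_i\|h^L_{k_1}(x_i)-h^L_0(x_i)\|\ge\frac\tau{C'}.
\]
We always have $A_{k_1}>0$. If $\lambda<\mu\,\lmin(\bQ)/\|\bQ\|$, then also $\inf_{k\ge k_1}A_k>0$.
\end{theorem}
Thus, for small $\lambda$ and $\tau$, the network interpolates the data and remains aligned. The second inequality shows that its features move by a width-independent amount.

\paragraph{Proof sketch.}
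Read out the last hidden layer with $b$ in place of $a$. For this auxiliary network, the feedback to the last hidden layer is the exact backward signal, so its output moves along the positive kernel $Q$. Weight decay turns $a_k$ into a combination of the current features, and so passes their correlation with $b$ on to $a_k$. Appendix~\ref{app:opt} proves Theorems~\ref{thm:plain}--\ref{thm:align}.

\section{Conclusion}
Deep networks with smooth activations can generalize optimally, interpolate arbitrary labels and align, all without weight transport. Our results concern scalar outputs and full-batch updates. The statistical rate is the rate for the kernel $K$, so it does not show that training the hidden layers improves prediction. The constant $\mu'$ is not explicit, and the alignment formula covers the output layer for small $\tau$. Generalization and alignment for large $\tau$ remain open.

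\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Problem Reformulation}
For a readout vector $w\in\R^m$, define the exact backward signals by
\[
p^L(x;w)=w,\qquad q^\ell(x;w)=\frac{\sigma'(z^\ell(x))\odot p^\ell(x;w)}{\sqrt m},\qquad p^{\ell-1}(x;w)=(W^\ell)^\top q^\ell(x;w).
\]
The chain rule gives $\nabla_{W^\ell}\ip w{h^L(x)}=q^\ell(x;w)h^{\ell-1}(x)^\top$. The next lemma is proved in Appendix~\ref{app:init}.

\begin{lemma}[Initialization]\label{lem:init}
If $\eps_m\le1/C$, then with probability at least $1-\delta$ the following hold for all $x,x'\in\X$, $1\le\ell\le L$ and $w\in\{a_0,b\}$.
\begin{enumerate}
\item[(a)] $\|W_0^\ell\|,\|B^\ell\|\le3\sqrt m$, \ $\frac12\sqrt m\le\|w\|\le3\sqrt m$, \ and $|\ip{a_0}b|\le C\sqrt{um}$.
\item[(b)] $|\ip{h_0^\ell(x)}{h_0^\ell(x')}-K^\ell(x,x')|\le C\eps_m$.
\item[(c)] $|\ip{q_0^\ell(x;w)}{s_0^\ell(x')}|\le C\eps_m$ unless $(w,\ell)=(b,L)$. In that case, $|\ip{q_0^L(x;b)}{s_0^L(x')}-\dot K(x,x')|\le C\sqrt{\eps_m}$.
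\item[(d)] For $v\in\{v_0^\ell(x),p_0^\ell(x;w)\}$ and integers $1\le\Lambda\le m$, \ $\|(|v|-\Lambda)_+\|\le C\sqrt m\,(e^{-\Lambda^2/C}+\eps_m)$.
\end{enumerate}
\end{lemma}
We work on this event from now on. For statements with $m\to\infty$, we take $\delta=1/m$.

For all values of the forward weights, $\|h^\ell\|\le1$ and $\|s^\ell\|,\|\zeta^\ell\|\le C$. Define
\[
R_k=\eta\sum_{t<k}\|e_t\|_n,\qquad \pi_k=\prod_{t<k}(1-\eta\lambda_t).
\]
By \eqref{eq:alg}, there is $C_1=C_1(\sigma,L)\ge1$ such that
\begin{equation}\label{eq:path}
\|W_k^\ell-W_t^\ell\|\le C_1|R_k-R_t|,\qquad \|a_k-\pi_ka_0\|\le R_k.
\end{equation}
Suppose two sets of weights $W,\widetilde W$ have operator norms at most $D\sqrt m$. Induction on the identity
$z^\ell-\tilde z^\ell=W^\ell(h^{\ell-1}-\tilde h^{\ell-1})+(W^\ell-\widetilde W^\ell)\tilde h^{\ell-1}$ gives
\begin{equation}\label{eq:forward}
\|z^\ell-\tilde z^\ell\|+\sqrt m\,\|h^\ell-\tilde h^\ell\|\le C(\sigma,L,D)\max_{\ell'}\|W^{\ell'}-\widetilde W^{\ell'}\|.
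\end{equation}
Since $|v|\le\Lambda+(|v|-\Lambda)_+$ coordinatewise, all vectors $z,\tilde z,v$ and all $\Lambda\ge0$ satisfy
\begin{equation}\label{eq:trunc}
\|(\sigma'(z)-\sigma'(\tilde z))\odot v\|\le C\Lambda\|z-\tilde z\|+C\|(|v|-\Lambda)_+\|.
\end{equation}
Finally, given $W_0$ and the sample, $\|f_0\|_n$ and $\|f_0\|_\rho$ are $1$-Lipschitz functions of $a_0$ with second moments at most one. By Gaussian concentration, with probability at least $1-\delta$,
\begin{equation}\label{eq:f0}
\|f_0\|_n,\ \|f_0\|_\rho\le3\sqrt u.
\end{equation}

\begin{lemma}\label{lem:pd}
Under Assumption~\ref{ass:data}, the Gram matrices of $K^1,\dots,K^L$ and $Q$ are positive definite.
\end{lemma}
\begin{proof}
We use the standard Hermite expansion \cite{daniely}. Suppose that $K^{\ell-1}(x,x)=\varsigma^2>0$ on $\X$, and that $\hat K=K^{\ell-1}/\varsigma^2$ has modulus less than one at distinct sample points. This holds for $\ell=1$. If $c_j$ are the normalized Hermite coefficients of $\sigma(\varsigma\,\cdot)$, then $K^\ell=\sum_jc_j^2\hat K^j$. For $\ell=L$ we also have $Q=\sum_jjc_j^2\hat K^j$.

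A bounded nonconstant function is not a polynomial, so infinitely many $c_j$ are nonzero. The Gram matrices of $\hat K^j$ are positive semidefinite and tend to $I$ as $j\to\infty$. This proves definiteness. The expansion also shows that the induction hypothesis passes to $K^\ell$.
\end{proof}

\section{Proofs of the Generalization Bounds}\label{app:gen}
\subsection{Uniform Control of the Nonsymmetric Kernel}
\begin{lemma}\label{lem:local}
Let $m^{-1/2}\le r\le1$, $\pi\in[0,1]$ and $w_0\in\{a_0,b\}$. Suppose $\|W^\ell-W_0^\ell\|\le r\sqrt m$ for every $\ell$, and $\|w-\pi w_0\|\le r\sqrt m$. Then, for all $x$ and $\ell$,
\[
\|h^\ell(x)-h_0^\ell(x)\|+\|s^\ell(x)-s_0^\ell(x)\|+\|q^\ell(x;w)-\pi q_0^\ell(x;w_0)\|\le C\omega(r).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:forward}, $\|h^\ell-h^\ell_0\|\le Cr$ and $\|z^\ell-z_0^\ell\|\le Cr\sqrt m$. Take $\Lambda=\lceil C\sqrt{\log(e/r)}\rceil$, which is at most $m$ because $m$ exceeds a large constant. Then \eqref{eq:trunc} and Lemma~\ref{lem:init}(d) give
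\[
\|(\sigma'(z^\ell)-\sigma'(z_0^\ell))\odot v\|\le C\sqrt m\,\omega(r)\qquad\text{for }v\in\{v_0^\ell,p_0^\ell\}.
\]
Consequently,
\[
\|s^\ell-s_0^\ell\|\le C\|\zeta^\ell-\zeta_0^\ell\|+C\omega(r),\qquad
\|q^\ell-\pi q_0^\ell\|\le\frac C{\sqrt m}\|p^\ell-\pi p_0^\ell\|+C\omega(r).
\]
At the top, $\zeta^L=\zeta_0^L$ and $\|p^L-\pi p_0^L\|\le r\sqrt m$. Below it,
\[
p^{\ell-1}-\pi p_0^{\ell-1}=(W^\ell)^\top(q^\ell-\pi q_0^\ell)+\pi(W^\ell-W^\ell_0)^\top q_0^\ell,
\]
where $\|W^\ell\|\le4\sqrt m$ and $\|q_0^\ell\|\le C$. Downward induction on $\ell$ finishes the proof.
\end{proof}

Let $\varphi_k(x)=\ip b{h_k^L(x)}/\sqrt m$ be the output of the auxiliary network.
\begin{lemma}\label{lem:secant}
Let $m^{-1/2}\le r\le1$, and suppose $C_1R_{k+1}\le r\sqrt m$. There are functions $\Theta_k,Q_k$ on $\X\times\X$ such that
\begin{align}
f_{k+1}&=(1-\eta\lambda_k)f_k-\frac\eta n\sum_ie_{k,i}\Theta_k(\cdot,x_i),&\|\Theta_k-K\|_\infty&\le C_2\,\omega(r),\label{eq:fstep}\\
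\varphi_{k+1}&=\varphi_k-\frac\eta{n\sqrt m}\sum_ie_{k,i}Q_k(\cdot,x_i),&\|Q_k-Q\|_\infty&\le C_2(\omega(r)+\sqrt{\eps_m}),\label{eq:phistep}
\end{align}
where $C_2=C_2(\sigma,L)$.
\end{lemma}
\begin{proof}
Let the subscript $[\theta]$ denote evaluation at the weights $(1-\theta)W_k+\theta W_{k+1}$. Integration along this segment gives
$\ip w{h^L_{k+1}(x)-h_k^L(x)}=-\frac\eta n\sum_ie_{k,i}\Xi^w(x,x_i)$, where
\[
\Xi^w(x,x')=\sum_{\ell=1}^L\int_0^1\ip{q^\ell_{[\theta]}(x;w)}{s_k^\ell(x')}\,\ip{h^{\ell-1}_{[\theta]}(x)}{h_k^{\ell-1}(x')}\,d\theta.
\]
Write $f_{k+1}=\ip{a_{k+1}}{h_k^L}+\ip{a_{k+1}}{h^L_{k+1}-h_k^L}$. The two recursions then hold with
\[
\Theta_k(x,x')=\ip{h_k^L(x)}{h_k^L(x')}+\Xi^{a_{k+1}}(x,x'),\qquad Q_k=\Xi^b.
\]
By \eqref{eq:path}, Lemma~\ref{lem:local} applies on the whole segment, both with $(w,w_0,\pi)=(a_{k+1},a_0,\pi_{k+1})$ and with $(b,b,1)$. All vectors in the inner products have norm at most $C$. We may therefore replace $h,s,q$ by $h_0,s_0,\pi q_0$ at a total cost of $C\omega(r)$. Parts (b) and (c) of Lemma~\ref{lem:init} give the two bounds.
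\end{proof}

\subsection{Stability under Nonsymmetric Perturbations}
Let $\Sigma$ and $\widehat\Sigma$ be the population and empirical means of $K(\cdot,x)\otimes K(\cdot,x)$ on $\HK$. Recall that $K(x,x)\le1$. By \cite[Lemma 3]{carratino}, if $\lambda\ge9\log(n/\delta)/n$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
\|(\Sigma+\lambda I)^{1/2}(\widehat\Sigma+\lambda I)^{-1/2}\|^2\le2.
\end{equation}
On this event, $\|\psi\|_\rho^2\le2(\|\psi\|_n^2+\lambda\|\psi\|_K^2)$ for every $\psi\in\HK$.

\begin{lemma}\label{lem:stab}
Let $\lambda\in(0,1]$. Suppose bounded functions $f_0,\dots,f_k$ obey the recursion in \eqref{eq:fstep} with $\lambda_t=\lambda$ and arbitrary $\Theta_t$ satisfying $\|\Theta_t-K\|_\infty\le\eps\le\lambda/2$. Put $\Delta_t=f_t-g_\lambda$. Then, for $t\le k$,
\begin{equation}\label{eq:sample}
\|\Delta_t\|_n\le(1-\eta\lambda/2)^t\|\Delta_0\|_n+2\eps/\lambda,\qquad \|e_t\|_n\le(1-\eta\lambda/2)^t\|\Delta_0\|_n+2.
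\end{equation}
If \eqref{eq:cov} holds, then also
\[
\|\Delta_k\|_\rho\le e^{-\eta\lambda k/2}(\|\Delta_0\|_\rho+2\|\Delta_0\|_n)+\frac{12\eps}\lambda(\|\Delta_0\|_n+2).
\]
\end{lemma}
\begin{proof}
For a bounded function $\phi$, put $\mathcal K\phi=\frac1n\sum_i\phi(x_i)K(\cdot,x_i)$, and let $P=(1-\eta\lambda)I-\eta\mathcal K$. The function $g_\lambda$ is a fixed point of the unperturbed recursion. Hence
\[
\Delta_{t+1}=P\Delta_t-\eta\xi_t,\qquad \xi_t=\frac1n\sum_ie_{t,i}(\Theta_t-K)(\cdot,x_i),\qquad\|\xi_t\|_\infty\le\eps\|e_t\|_n.
\]
On the sample, $P$ is symmetric with eigenvalues in $[0,1-\eta\lambda]$. Also $e_t=\Delta_t-\lambda\alpha_\lambda$, with $\|\lambda\alpha_\lambda\|_n\le1$. Thus $\|\Delta_{t+1}\|_n\le(1-\eta\lambda/2)\|\Delta_t\|_n+\eta\eps$, which proves \eqref{eq:sample}.

Now set $\eta'=\eta/(1-\eta\lambda)\le\min(1,2\eta)$. Summing a geometric series gives $P^t\phi=(1-\eta\lambda)^t(\phi-\psi_t)$, where
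\[
\psi_t=\frac1n\sum_i(F_t(\bK)\phi)_iK(\cdot,x_i),\qquad F_t(s)=\frac{1-(1-\eta's)^t}s.
\]
On $[0,1]$ we have $0\le sF_t(s)\le1$ and $F_t(s)\le2\eta t$. Therefore $\|\psi_t\|_n\le\|\phi\|_n$ and $\|\psi_t\|_K^2\le2\eta t\|\phi\|_n^2$. By \eqref{eq:cov},
\[
\|P^t\phi\|_\rho\le e^{-\eta\lambda t}\big(\|\phi\|_\rho+\sqrt{2+4\eta\lambda t}\,\|\phi\|_n\big)\le e^{-\eta\lambda t/2}(\|\phi\|_\rho+2\|\phi\|_n).
\]
Apply this to $\Delta_k=P^k\Delta_0-\eta\sum_{t<k}P^{k-1-t}\xi_t$, and use $\eta\sum_{t\ge0}e^{-\eta\lambda t/2}\le4/\lambda$.
\end{proof}

\begin{lemma}\label{lem:boot}
Run \eqref{eq:alg} with $\lambda_t=\lambda>0$ for $t<k$. Suppose $r\in[m^{-1/2},1]$ satisfies
\[
C_2\omega(r)\le\lambda/2,\qquad 2C_1(\eta k+\|\Delta_0\|_n/\lambda)\le r\sqrt m.
\]
Then $C_1R_k\le r\sqrt m$. In particular, Lemma~\ref{lem:secant} applies at every step $t<k$, and Lemma~\ref{lem:stab} applies with $\eps=C_2\omega(r)$.
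\end{lemma}
\begin{proof}
Let $t<k$, and suppose Lemma~\ref{lem:secant} applies at all steps before $t$. Then \eqref{eq:sample} holds up to time $t$, so $R_{t+1}\le2\|\Delta_0\|_n/\lambda+2\eta k\le r\sqrt m/C_1$. Hence the lemma applies at step $t$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Work on the events of Lemma~\ref{lem:init}, \eqref{eq:f0} and \eqref{eq:cov}. We have $\|g_\lambda\|_n\le1$ and $\lambda\|g_\lambda\|_K^2\le1$, so $\|g_\lambda\|_\rho\le2$. It follows that $\|\Delta_0\|_n\le4\sqrt u$ and $\|\Delta_0\|_\rho\le5\sqrt u$.

Take $r=8C_1r_k$. For $C$ large, the condition $\omega(r_k)\le\lambda/C$ gives $r\le1$ and $C_2\omega(r)\le8C_1C_2\omega(r_k)\le\lambda/2$. Lemmas~\ref{lem:boot} and~\ref{lem:stab} now give the claim.
\end{proof}

\subsection{Minimax-Optimal Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The width condition implies $m\ge n$. For $C$ large relative to $1/c$, the upper end of the time window is at least $3\lambda^{-1}\log n$, so the window contains a multiple of $\eta$. Within the window,
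\[
r_k\le2c\lambda^{1+\beta}/\sqrt{\log n},\qquad \eps_m\le c\lambda^{1+\beta}.
\]
Since $\lambda\ge1/n$, the ratio $\omega(r_k)/\lambda^{1+\beta}$ is at most an absolute constant times $c\sqrt{\log(e/c)}$. Also $e^{-\eta\lambda k/2}\le1/n\le\lambda^\beta$. For small $c$, Theorem~\ref{thm:approx} therefore gives $\|f_k-g_\lambda\|_\rho\le C\sqrt u\,\lambda^\beta$.

It remains to bound the ridge estimator, for which we follow the classical argument of \cite{cdv}. Let $\bar g=\mathbf L(\mathbf L+\lambda I)^{-1}f_\rho\in\HK$. Assumption~\ref{ass:src} and $\|\mathbf L\|\le1$ give
\[
\|\bar g-f_\rho\|_\rho\le M\lambda^\beta,\qquad\|\bar g\|_\infty\le\|\bar g\|_K\le M(1+\lambda^{\beta-1/2}).
\]
Put $X_i=(y_i-\bar g(x_i))(\Sigma+\lambda I)^{-1/2}K(\cdot,x_i)$. The normal equations yield
\[
g_\lambda-\bar g=(\widehat\Sigma+\lambda I)^{-1}(\Sigma+\lambda I)^{1/2}\,\frac1n\sum_i(X_i-\E X_i).
\]
By \eqref{eq:cov}, $\|g_\lambda-\bar g\|_\rho\le2\|\frac1n\sum_i(X_i-\E X_i)\|_K$. Moreover,
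\[
\|X_i\|_K\le M_1:=(1+M)\lambda^{-1/2}+M\lambda^{\beta-1},\qquad \E\|X_i\|_K^2\le M_2^2:=c_\gamma\lambda^{-\gamma}+M^2\lambda^{2\beta-1}.
\]
Bernstein's inequality in Hilbert space \cite[Proposition 2]{cdv} bounds the norm of the centered average by $2(2M_1/n+M_2/\sqrt n)\log(2/\delta)$, with probability at least $1-\delta$. As $1/n=\lambda^{2\beta+\gamma}\le\lambda$, this is at most $C'u\lambda^\beta$. The triangle inequality completes the proof.
\end{proof}

\section{Proofs of Convergence and Alignment}\label{app:opt}
\subsection{Training without Weight Decay}
\begin{proof}[Proof of Theorem~\ref{thm:plain}]
By \eqref{eq:f0}, $\|e_0\|_n\le4\sqrt u$. Put $r=8C_1\sqrt u/(\mu\sqrt m)$. The width condition gives $r\le1$ and $C_2\omega(r)\le\mu/2$.

Suppose the claimed decay holds up to step $k$. Then $R_{k+1}\le8\sqrt u/\mu$, so \eqref{eq:fstep} applies and
\[
\|e_{k+1}\|_n\le\|(I-\eta\bK)e_k\|_n+\tfrac12\eta\mu\|e_k\|_n\le(1-\eta\mu/2)\|e_k\|_n.
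\]
This closes the induction. By \eqref{eq:path}, $\|a_k-a_0\|\le8\sqrt u/\mu\le\sqrt m/4$ for all $k$. The bound on the cosine follows from Lemma~\ref{lem:init}(a).
\end{proof}

\subsection{Features Remain Linearly Independent}
Let $\mathcal W_2$ be the quadratic Wasserstein distance. For a matrix $Y$, let $\operatorname{emp}(Y)$ be the empirical distribution of its rows. From here on, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over the time steps under consideration.

\begin{lemma}\label{lem:query}
Let $Z\in\R^{m\times D}$ be standard Gaussian and independent of a random element $\Omega$. Let $w_1,\dots,w_T\in\R^D$, where each $w_t$ is a measurable function of $(\Omega,Zw_1,\dots,Zw_{t-1})$. Suppose $T=o(m)$. For fixed $J$ and $S$,
\[
\sup_V\mathcal W_2\big(\operatorname{emp}(ZV),\N(0,V^\top V)\big)=o(1),
\]
where $V$ ranges over all $D\times J$ matrices with $\|V\|_F\le S$ and columns in the span of $w_1,\dots,w_T$.
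\end{lemma}
\begin{proof}
We first construct a matrix $O$ with $T'=\min(T,D)$ orthonormal columns, such that its range contains every $w_t$ and $ZO$ is standard Gaussian. If $D\le T$, take $O=I$. Otherwise apply the Gram--Schmidt procedure to $w_1,\dots,w_T$, choosing a new orthogonal unit vector measurably whenever a residual vanishes. Call the resulting vectors $o_1,\dots,o_T$.

The vector $o_t$ is determined by $(\Omega,Zo_1,\dots,Zo_{t-1})$. By induction and rotation invariance, conditionally on these variables, $Z$ is standard Gaussian on the orthogonal complement of $o_1,\dots,o_{t-1}$. So $Zo_t\sim\N(0,I_m)$ is independent of the earlier columns. This is the conditioning argument of \cite{bolthausen,bayati}.

Put $Y=ZO$. It suffices to bound $F(U)=\mathcal W_2(\operatorname{emp}(YU),\N(0,U^\top U))$ over all $U\in\R^{T'\times J}$ with $\|U\|_F\le S$. For fixed $U$, $\E F(U)$ is at most $S$ times the expected distance between $\N(0,I_J)$ and an empirical distribution of $m$ draws from it. This tends to zero. As a function of $Y$, $F(U)$ is $S/\sqrt m$-Lipschitz in the Frobenius norm. Hence
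\[
\Pr\big(F(U)>\E F(U)+\eps\big)\le e^{-m\eps^2/(2S^2)}.
\]
With probability tending to one, $\|Y\|\le3\sqrt m$, and then $F$ is $4$-Lipschitz in $U$. An $\eps$-net of the admissible $U$ has at most $(1+2S/\eps)^{T'J}=e^{o(m)}$ points. A union bound finishes the proof.
\end{proof}

Define $H_k:\R^m\to\R^n$ by $H_kw=(\ip w{h_k^L(x_i)})_{i\le n}$. Its adjoint for $\ip\cdot\cdot_n$ is $H_k^*\alpha=\frac1n\sum_i\alpha_ih_k^L(x_i)$. Then $\|H_k\|\le1$, and $G_k=H_kH_k^*$ is the normalized Gram matrix of the current features.

\begin{proposition}\label{prop:indep}
Suppose Assumption~\ref{ass:data} holds. For every $A>0$ there is $\mu_A>0$, depending only on $A,\sigma,L$ and the inputs, with the following property. If $\bar k=o(m)$, then with probability tending to one, $\lmin(G_k)\ge\mu_A$ for all $k\le\bar k$ with $R_k\le A\sqrt m$.
\end{proposition}
\begin{proof}
Call such steps $k$ admissible.

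\emph{Step 1: Gaussian behavior along the trajectory.}
Fix $\ell$. Let $Z=[W_0^\ell,B^\ell]$, and let $\Omega$ collect all other initial and feedback weights. We have
\[
z_k^\ell(x_i)=W_0^\ell h_k^{\ell-1}(x_i)+(W_k^\ell-W_0^\ell)h_k^{\ell-1}(x_i),
\]
and by \eqref{eq:alg}, $W_k^\ell-W_0^\ell$ is a function of vectors computed earlier. So training accesses $Z$ only by applying it to the vectors $(h_k^{\ell-1}(x_i),0)$ and $(0,\zeta_k^\ell(x_i))$. Up to step $\bar k$ there are $2n(\bar k+1)=o(m)$ of them. Lemma~\ref{lem:query} therefore applies in every layer. Vectors of the two types are orthogonal, so the corresponding coordinates of the Gaussian approximation are independent.

\emph{Step 2: The feedback inputs have a small net.}
Fix $\kappa>0$. We claim that there is $N$, independent of $m$, such that with probability tending to one the set
\[
\mathcal Z^\ell=\{\zeta_k^\ell(x_i):i\le n,\ k\text{ admissible}\}
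\]
contains a $\kappa$-net of size at most $N$. This is trivial for DFA and for $\ell=L$.

For FA, Step 1 and $\|\zeta_k^\ell\|\le C$ give $\|(|v_k^\ell(x_i)|-\Lambda)_+\|/\sqrt m\le Ce^{-\Lambda^2/C}+o(1)$. Combine this with \eqref{eq:path}--\eqref{eq:trunc}. For admissible $k$ and $t$,
\[
\|s_k^\ell(x_i)-s_t^\ell(x_i)\|\le C\|\zeta_k^\ell(x_i)-\zeta_t^\ell(x_i)\|+C_A\Lambda\frac{|R_k-R_t|}{\sqrt m}+Ce^{-\Lambda^2/C}+o(1),
\]
where $C_A$ may also depend on $A$. Iterate from $\ell=L$ downward. Choose $\Lambda$ large, and then $\kappa'>0$ small. With probability tending to one, $|R_k-R_t|\le\kappa'\sqrt m$ then implies $\|s_k^\ell(x_i)-s_t^\ell(x_i)\|\le\kappa$ for all $\ell$ and $i$. Splitting $[0,A\sqrt m]$ into intervals of length $\kappa'\sqrt m$ proves the claim.

\emph{Step 3: A positive fraction of the neurons barely move.}
Let $o_1,\dots,o_{N'}$, with $N'\le N$, be an orthonormal basis for the span of the net. Give neuron $j$ of layer $\ell$ the weight
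\[
\chi_j=\Big(1-\kappa^{-1}\big\|\big((B^\ell o_1)_j,\dots,(B^\ell o_{N'})_j\big)\big\|\Big)_+\in[0,1].
\]
Put $p=\E(1-\|g\|/\kappa)_+$ for $g\sim\N(0,I_{N'})$. Then $p\ge p_0>0$, where $p_0$ is the same expectation in dimension $N$. By Step 1, $\frac1m\sum_j\chi_j=p+o(1)$. The basis depends on the whole trajectory, which is allowed because Lemma~\ref{lem:query} is uniform in $V$.

Decompose $\zeta\in\mathcal Z^\ell$ as $\zeta_\parallel+\zeta_\perp$ with respect to the span of the net. Then $\|\zeta_\parallel\|\le C$ and $\|\zeta_\perp\|\le\kappa$. If $\chi_j>0$, then $|(B^\ell\zeta_\parallel)_j|\le C\kappa$. Next, apply Step 1 to $o_1,\dots,o_{N'},\zeta_\perp$. In the Gaussian approximation the last coordinate is independent of the others, so
\[
\frac1m\sum_j\chi_j|(B^\ell\zeta_\perp)_j|\le p\kappa+o(1).
\]
Here the test function is a bounded Lipschitz function times the modulus of a coordinate. Its mean is controlled by $\mathcal W_2$ through the Cauchy--Schwarz inequality.

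We conclude that $\frac1m\sum_j\chi_j|v^\ell_{t,j}(x_i)|\le Cp\kappa+o(1)$ for all admissible $t$. Let $D_{k,j}$ be the norm of row $j$ of $W_k^\ell-W_0^\ell$. By \eqref{eq:alg}, for admissible $k$,
\begin{equation}\label{eq:rows}
\frac1m\sum_j\chi_jD_{k,j}\le\frac{C\eta}{n\sqrt m}\sum_{t<k}\sum_i|e_{t,i}|\,\frac1m\sum_j\chi_j|v^\ell_{t,j}(x_i)|\le CAp\kappa+o(1).
\end{equation}
The constant $C$ does not depend on $\kappa$ or $N$.

\emph{Step 4: Induction over the layers.}
Let $\Gamma_k^\ell=(\ip{h_k^\ell(x_i)}{h_k^\ell(x_{i'})})_{i,i'}$. For a covariance matrix $\Gamma$, put $\Psi(\Gamma)=\E\,\sigma(g)\sigma(g)^\top$ with $g\sim\N(0,\Gamma)$. Suppose there is a constant $\nu>0$ such that, with probability tending to one,
\begin{equation}\label{eq:nu}
\lmin\big(\Psi(\Gamma_k^{\ell-1})\big)\ge\nu\qquad\text{for all admissible }k.
\end{equation}
For $\ell=1$ this is Lemma~\ref{lem:pd}. Define vectors in $\R^n$ by $\mathsf z_j=(z^\ell_{k,j}(x_i))_i$ and $\bar{\mathsf z}_j=((W_0^\ell h_k^{\ell-1}(x_i))_j)_i$. Their coordinates differ by at most $D_{k,j}$. By Step 1,
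\[
\frac1m\sum_j\chi_j\,\sigma(\bar{\mathsf z}_j)\sigma(\bar{\mathsf z}_j)^\top=p\,\Psi(\Gamma_k^{\ell-1})+o(1).
\]
Since $\Gamma_k^\ell\succeq\frac1m\sum_j\chi_j\sigma(\mathsf z_j)\sigma(\mathsf z_j)^\top$, inequality \eqref{eq:rows} yields
\[
\lmin(\Gamma_k^\ell)\ge p(\nu-CnA\kappa)-o(1).
\]
Take $\kappa=\nu/(2CnA)$ in Steps 2 and 3. Then $\lmin(\Gamma_k^\ell)\ge\nu':=p_0\nu/3$ for all admissible $k$, with probability tending to one.

If $\Gamma$ is positive definite, so is $\Psi(\Gamma)$. Indeed, a null vector $\alpha$ would satisfy $\sum_i\alpha_i\sigma(g_i)=0$ for every $g\in\R^n$, and this forces $\alpha=0$ because $\sigma$ is not constant. By continuity, $\lmin(\Psi(\Gamma))$ has a positive minimum on the compact set $\{\Gamma\succeq\nu'I,\ \Gamma_{ii}\le1\}$. This gives \eqref{eq:nu} for the next layer. Finally, $G_k=\Gamma_k^L/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rich}}
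The output update reads
\begin{equation}\label{eq:a}
a_{k+1}=(I-\eta\lambda_kI-\eta H_k^*H_k)a_k+\eta H_k^*y.
\end{equation}
For $k<k_1$, the matrix in parentheses has norm at most $1-\eta\lambda$. Hence, for $k\le k_1$,
\begin{equation}\label{eq:anorm}
\|a_k\|\le3\sqrt m(1-\eta\lambda)^k+1/\lambda,\qquad \|e_k\|_n\le\|a_k\|+1.
\end{equation}
Summing gives $R_{k_1}\le A\sqrt m$ with $A=3/\lambda+\tau(1+1/\lambda)$. Since $k_1=o(m)$, Proposition~\ref{prop:indep} gives $\lmin(G_{k_1})\ge\mu':=\mu_A$ with probability tending to one. For large $m$, \eqref{eq:anorm} also gives $\|a_{k_1}\|\le2/\lambda$ and $\|e_{k_1}\|_n\le3/\lambda$.

As long as $R_k,R_t\le(A+1)\sqrt m$, \eqref{eq:path} and \eqref{eq:forward} imply
\begin{equation}\label{eq:H}
\|H_k-H_t\|\le C_A|R_k-R_t|/\sqrt m.
\end{equation}
Suppose the claimed decay holds from step $k_1$ to step $k$. Then
\begin{equation}\label{eq:tail}
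R_{k+1}-R_{k_1}\le\frac6{\lambda\mu'},\qquad\|a_{k+1}\|\le\frac2\lambda+\frac6{\lambda\mu'}.
\end{equation}
For large $m$, \eqref{eq:H} thus applies up to step $k+1$, and $\|G_k-G_{k_1}\|=O(m^{-1/2})$. The residual satisfies
\[
e_{k+1}=(I-\eta G_k)e_k+(H_{k+1}-H_k)a_{k+1}.
\]
Therefore $\|e_{k+1}\|_n\le(1-\eta\mu'+O(\eta m^{-1/2}))\|e_k\|_n$, with an implied constant independent of $k$. For large $m$ the factor is at most $1-\eta\mu'/2$, which closes the induction.\qed

\subsection{Proof of Theorem~\ref{thm:align}}
Put $\vartheta=\tau\sqrt{\log(e/\tau)}$. In this proof, implied constants may depend on $\sigma,L,\eta,\lambda$ and the sample, but not on $m$, $k$ or $\tau\le\tau_0$. Since $\tau$ is fixed, every $o(1)$ term is at most $\tau\vartheta$ with probability tending to one.

\emph{Step 1: The features correlate with $b$.}
By \eqref{eq:f0}, $\|\Delta_0\|_n=O(\sqrt{\log m})$. For small $\tau_0$ and large $m$, Lemma~\ref{lem:boot} applies with $k=k_1$ and $r=3C_1\tau$, and $\omega(r)=O(\vartheta)$. By Lemmas~\ref{lem:local} and~\ref{lem:init}(b),
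\begin{equation}\label{eq:G}
\|G_{k_1}-\bK\|=O(\vartheta).
\end{equation}
Recall that $e_t=\Delta_t-\lambda\alpha_\lambda$. By \eqref{eq:sample},
\[
\frac\eta{\sqrt m}\sum_{t<k_1}e_t=-\tau\lambda\alpha_\lambda+O(\tau\vartheta)+o(1).
\]
Given $W_0$, each $\varphi_0(x_i)$ is centered Gaussian with variance at most $1/m$. Summing \eqref{eq:phistep} and using $R_{k_1}\le3\tau\sqrt m$, we obtain on the sample
\begin{equation}\label{eq:phi}
\varphi_0=o(1),\qquad\varphi_{k_1}=\tau\lambda\bQ\alpha_\lambda+O(\tau\vartheta).
\end{equation}
We have $\bQ\alpha_\lambda\ne0$ and $|\varphi_{k_1}(x_i)-\varphi_0(x_i)|\le3\|h^L_{k_1}(x_i)-h_0^L(x_i)\|$. This proves the lower bound on the movement of the features.

\emph{Step 2: The output weights follow the features.}
Let $\bar a_k=H_k^*(G_k+\lambda I)^{-1}y$. For $k<k_1$ this is the fixed point of \eqref{eq:a}, and it is a Lipschitz function of $H_k$. For $k_1/2\le k<k_1$ and large $m$, \eqref{eq:anorm} gives $\|a_k\|,\|e_k\|_n=O(1)$. By \eqref{eq:H},
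\[
\|a_{k+1}-\bar a_{k+1}\|\le(1-\eta\lambda)\|a_k-\bar a_k\|+O(m^{-1/2}).
\]
Hence $a_{k_1}=\bar a_{k_1}+o(1)$.

By \eqref{eq:G}, the proof of Theorem~\ref{thm:rich} applies with $\mu'=\mu/2$ once $\tau_0$ is small. For $k\ge k_1$, define
\[
\hat\alpha_k=(G_{k_1}+\lambda I)^{-1}y-\eta\sum_{k_1\le t<k}e_t.
\]
By \eqref{eq:tail}, these vectors are bounded. Since $a_k=a_{k_1}-\eta\sum_{k_1\le t<k}H_t^*e_t$, \eqref{eq:H} and \eqref{eq:tail} give
\begin{equation}\label{eq:rep}
a_k=H_{k_1}^*\hat\alpha_k+o(1)\qquad\text{uniformly in }k\ge k_1.
\end{equation}
Together with \eqref{eq:G}, this shows $e_k=\bK\hat\alpha_k-y+O(\vartheta)$. The sequence $\alpha^{(k)}$ satisfies $\alpha^{(k+1)}=\alpha^{(k)}-\eta(\bK\alpha^{(k)}-y)$, so
\[
\hat\alpha_{k+1}-\alpha^{(k+1)}=(I-\eta\bK)(\hat\alpha_k-\alpha^{(k)})+O(\eta\vartheta).
\]
The difference at $k_1$ is $O(\vartheta)$, and $\|I-\eta\bK\|\le1-\eta\mu$. Thus $\hat\alpha_k=\alpha^{(k)}+O(\vartheta)$ for all $k\ge k_1$.

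\emph{Step 3: The angle.}
On the sample, $H_{k_1}b/\sqrt m=\varphi_{k_1}$. So \eqref{eq:G}--\eqref{eq:rep} give
\[
\frac{\ip{a_k}b}{\sqrt m}=\tau\lambda\ip{\alpha^{(k)}}{\bQ\alpha_\lambda}_n+O(\tau\vartheta),\qquad
\|a_k\|^2=\ip{\alpha^{(k)}}{\bK\alpha^{(k)}}_n+O(\vartheta).
\]
In an eigenbasis of $\bK$, each coordinate of $\alpha^{(k)}$ lies between those of $\alpha_\lambda$ and $\alpha_0$, which have the same sign. Hence $\ip{\alpha^{(k)}}{\bK\alpha^{(k)}}_n$ is bounded above and away from zero, uniformly in $k$. Since $\|b\|/\sqrt m=1+o(1)$, the formula for the cosine follows.

We have $A_{k_1}>0$ because $\bQ$ is positive definite. Finally, $\alpha_0-\alpha_\lambda=\lambda\bK^{-1}\alpha_\lambda$ implies $\|\alpha^{(k)}-\alpha_\lambda\|_n\le(\lambda/\mu)\|\alpha_\lambda\|_n$. Therefore
\[
\ip{\alpha^{(k)}}{\bQ\alpha_\lambda}_n\ge\big(\lmin(\bQ)-\lambda\|\bQ\|/\mu\big)\|\alpha_\lambda\|_n^2,
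\]
which proves the last assertion.\qed

\section{Uniform Concentration at Initialization}\label{app:init}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
The condition $\eps_m\le1/C$ gives $m\ge C(d+u)$. Part (a) follows from the standard tail bounds for norms of Gaussian vectors and matrices, and from the fact that $\ip{a_0}b\sim\N(0,\|b\|^2)$ given $b$. It holds with probability at least $1-\delta/2$.

For the remaining parts we use a covering argument, as in \cite{zhou}. Take a $1/m$-net of $\X$ with at most $(3m)^d$ points. We first prove the bounds on the net. There are at most $Cm(3m)^{2d}$ events to consider. The probability that any given one fails while (a) holds will be at most $2\exp(-C_3(d\log m+u))$, where $C_3$ can be made arbitrarily large by increasing $C$. A union bound then gives total failure probability at most $\delta$.

\emph{Part (b).} Given the earlier layers, $\ip{h_0^\ell(x)}{h_0^\ell(x')}$ is an average of $m$ independent bounded variables. By Hoeffding's inequality, it is within $C\eps_m$ of $\E\sigma(U)\sigma(U')$, where the covariance of $(U,U')$ is the Gram matrix of $h_0^{\ell-1}(x)$ and $h_0^{\ell-1}(x')$. Gaussian interpolation gives
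\[
\big|\E_{\N(0,\Gamma)}\psi-\E_{\N(0,\Gamma')}\psi\big|\le\tfrac12\sum_{i,i'}\|\partial_i\partial_{i'}\psi\|_\infty|\Gamma_{ii'}-\Gamma'_{ii'}|
\]
for $\psi(U,U')=\sigma(U)\sigma(U')$. Induction on $\ell$ proves (b).

\emph{Part (c).} Write
\[
\ip{q_0^\ell(x;w)}{s_0^\ell(x')}=m^{-1/2}\big\langle q_0^\ell(x;w)\odot\sigma'(z_0^\ell(x')),\,B^\ell\zeta_0^\ell(x')\big\rangle.
\]
Unless $(w,\ell)=(b,L)$, the matrix $B^\ell$ is independent of everything else on the right. The expression is then conditionally centered Gaussian, with standard deviation at most $C\|q_0^\ell\|\|\zeta_0^\ell\|/\sqrt m$. Under (a) this is at most $C/\sqrt m$, which gives the bound.

In the exceptional case, the expression equals $\frac1m\sum_jb_j^2\sigma'(z^L_{0,j}(x))\sigma'(z^L_{0,j}(x'))$. Given the earlier layers, Bernstein's inequality puts it within $C\eps_m$ of $\E\sigma'(U)\sigma'(U')$. This expectation is $\frac12$-H\"older in the covariance, because $\sigma'$ is bounded and Lipschitz and $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$. Now use (b).

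\emph{Part (d).} Each vector $v$ has the form $Yg$, where $g$ is one of $a_0$, $b$ or a DFA feedback vector. The matrix $Y$ is independent of $g$, and $\|Y\|\le C$ under (a). Condition on such a $Y$. Every coordinate of $v$ is centered Gaussian with variance at most $C^2$, so
\[
\E\|(|v|-\Lambda)_+\|\le C\sqrt m\,e^{-\Lambda^2/C}.
\]
The norm is a $C$-Lipschitz function of $g$. Gaussian concentration gives (d).

\emph{Extension to $\X$.} Under (a), the defining recursions show that $h_0^\ell$, $s_0^\ell$, $q_0^\ell$, $v_0^\ell/\sqrt m$ and $p_0^\ell/\sqrt m$ are bounded by $C$ and are $C\sqrt m$-Lipschitz in $x$. The covariance estimates above show that $K^\ell$ is $C$-Lipschitz and that $\dot K$ is $\frac12$-H\"older. Passing to the nearest net points therefore changes each normalized quantity by at most $C/\sqrt m\le C\eps_m$.
\end{proof}

\end{document}
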